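# A Short Existence Proof for the Graphon Game of Rumor Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the existence theorem of Liu and Dayanıklı for the SKIR graphon game, in which agents choose communication rates in an interval $[0,\bar A]$. Their contraction and continuity estimates for the aggregates are replaced by one inequality, which comes from the symmetry of the graphon. Under a weaker short-horizon condition than theirs, we obtain a classical solution of the forward-backward system for every agent, with any bounded nonnegative terminal penalty. If the two forgetting rates are equal, the horizon is arbitrary. An example shows that the constraint on the rates must be kept in the feedback formulas.

## I. Introduction

Compartmental models of rumors go back to Daley and Kendall [1]. The SKIR model [2] adds a compartment of people who spread the truth against the rumor. Graphon games [3] allow the individuals in such a model to act strategically on a large heterogeneous network. Liu and Dayanıklı [4] combined the two and described Nash equilibria by a continuum of forward-backward ordinary differential equations (FBODEs). Their main result [4, Theorem 3.3] is that this system has a bounded solution if

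$$
T\bar\beta\Big(\max\big(\tfrac12(\bar\lambda_{\mathsf I}+\bar A)^2,\bar\lambda_{\mathsf K}\big)+\tfrac12(1+\bar A)^2\Big)<1. \tag{1}
$$

The difficulty is that agents interact through their controls, so the aggregates solve an implicit equation at each instant. Following Aurell, Carmona, Dayanıklı and Laurière [5], the proof in [4] solves this equation by contraction. It then proves separate continuity statements for the aggregates, the distributions and the value functions, and applies Schauder's theorem. The sequel [6] uses the same scheme for a model without terminal cost.

Two points in [4] need more argument. The contraction constant omits the terminal penalty, although the slope of the feedback at time $T$ is proportional to it. Also, the Arzelà–Ascoli step requires compactness in the agent variable, which is not checked.

We use the competition between the two messages instead. As long as spreading the rumor is the costlier state, truth spreaders talk less when the rumor is louder, and rumor spreaders talk more when the truth is louder. On a symmetric graphon these effects cancel in an $L^2$ identity, however strong they are.

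The paper makes three contributions. First, this cancellation gives a single estimate, (8) below, that yields uniqueness of the instantaneous aggregates, continuity of the fixed point map and equicontinuity of its image. No constant in it has to be computed or made small. Second, a comparison of two scalar equations shows that the rumor is indeed the costlier state under (1). This is the only use of the short horizon, and it covers every bounded nonnegative terminal penalty. Third, the same proof works when $T\bar\beta\bar A^2\le\log(1+\bar A)$, and for every $T$ when the forgetting rates are equal.

Several ideas are borrowed. We keep from [4], [5] the outline of an instantaneous problem inside a fixed point problem for flows. Monotonicity is used for the instantaneous problem in mean field games of controls [7], [8], and for uniqueness and sensitivity in network games [9]. Our cancellation is the one that makes the operator of a saddle function monotone [10]. Compactness of the kernel operator is used for static games in [3] and for flows of aggregates in [11].

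Section II recalls the model, and Section III states the results. Section IV gives two examples, and Section V concludes. The complete existence proof is in the Appendix. It uses no result from the works above.

## II. Model

We use the model of [4]. Agents are indexed by $x\in I=[0,1]$, and time by $t\in[0,T]$. The graphon $w:I^2\to[0,1]$ is symmetric and Borel, and we write
$$(Wm)(x)=\int_I w(x,y)\,m(y)\,dy .$$

**States.** An agent is uninformed ($\mathsf S$), spreading the truth ($\mathsf K$), spreading the rumor ($\mathsf I$), or uninterested ($\mathsf R$). Agent $x$ has initial distribution $p_0^x$.

**Transitions.** Given a communication rate $a$ and aggregates $z=(z_{\mathsf K},z_{\mathsf I})$, the rate matrix in the order $\mathsf S,\mathsf K,\mathsf I,\mathsf R$ is
$$
Q(a,z)=\begin{pmatrix}
\cdots&\beta_{\mathsf S}az_{\mathsf K}&\beta_{\mathsf S}az_{\mathsf I}&0\\
0&\cdots&\beta_{\mathsf K}az_{\mathsf I}&\mu_{\mathsf K}\\
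0&\beta_{\mathsf I}az_{\mathsf K}&\cdots&\mu_{\mathsf I}\\
0&0&0&0
\end{pmatrix},
$$
where each row sums to zero. The meeting intensities $\beta_e$ and forgetting rates $\mu_e$ are nonnegative constants, and we set $\mu_{\mathsf S}=\mu_{\mathsf R}=0$. For a feedback $\phi=(\phi_e)$, row $e$ of $Q(\phi,z)$ uses $a=\phi_e$.

**Costs.** The running cost is
$$
f(t,e,a)=\tfrac12(1-a)^2+\tfrac12(\lambda_{\mathsf I}(t)-a)^2\,\mathbf 1_{\{e=\mathsf I\}}-\lambda_{\mathsf K}(t)\,\mathbf 1_{\{e=\mathsf K\}},
$$
and the terminal cost is $c^x\mathbf 1_{\{e=\mathsf I\}}$. As in [4], $\lambda_{\mathsf I}$ is real valued, $\lambda_{\mathsf K}\ge0$ and $c^x\ge0$. The data $c^x$ and $p_0^x$ are Borel in $x$.

A profile of Markov controls $\phi^x$ with state distributions $p^x$ generates the aggregates $Z_e(t)=W(\phi_e(t)p_e(t))$ for $e\in\{\mathsf K,\mathsf I\}$. It is a *Nash equilibrium* if every $\phi^x$ minimizes the expected cost of agent $x$ among Markov controls, given $Z^x$.

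## III. Main Theoretical Results

Our assumption is [4, Assumption 3.1] without the Lipschitz condition on $\lambda_{\mathsf I}$.

**Assumption 3.1.**

(i) The functions $\lambda_{\mathsf I},\lambda_{\mathsf K}$ are continuous, and controls take values in $[0,\bar A]$ with $\bar A>0$.

(ii) There are positive constants such that $|\lambda_{\mathsf I}|\le\bar\lambda_{\mathsf I}$, $\lambda_{\mathsf K}\le\bar\lambda_{\mathsf K}$, $c^x\le\bar c$ and $\beta_e\le\bar\beta$.

For a value vector $u$, the Hamiltonian in state $e$ is $a\xi_e+f(t,e,a)-\mu_e(u_e-u_{\mathsf R})$. Here, with $\delta=u_{\mathsf I}-u_{\mathsf K}$,
$$
\begin{aligned}
\xi_{\mathsf S}&=\beta_{\mathsf S}z_{\mathsf K}(u_{\mathsf K}-u_{\mathsf S})+\beta_{\mathsf S}z_{\mathsf I}(u_{\mathsf I}-u_{\mathsf S}),\\
\xi_{\mathsf K}&=\beta_{\mathsf K}z_{\mathsf I}\delta,\qquad \xi_{\mathsf I}=-\beta_{\mathsf I}z_{\mathsf K}\delta,\qquad \xi_{\mathsf R}=0.
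\end{aligned}\tag{2}
$$
Let
$$h_e(t,\xi)=\min_{0\le a\le\bar A}\{a\xi+f(t,e,a)\}.$$
This is a minimum of affine functions with slopes in $[0,\bar A]$, so it is nondecreasing and $\bar A$-Lipschitz in $\xi$. With $\Pi$ the projection onto $[0,\bar A]$, the minimizers at $\xi=\xi_e$ are
$$
\phi_{\mathsf I}=\Pi\big(\tfrac12(1+\lambda_{\mathsf I}(t)-\xi_{\mathsf I})\big),\qquad \phi_e=\Pi(1-\xi_e)\quad(e\ne\mathsf I). \tag{3}
$$
Evaluating (2) and (3) at $(u,z)=(u^x(t),Z^x(t))$, we obtain the FBODE system
$$
-\dot u^x_e=h_e(t,\xi^x_e)-\mu_e(u^x_e-u^x_{\mathsf R}),\qquad u^x_e(T)=c^x\mathbf 1_{\{e=\mathsf I\}}, \tag{4a}
$$
$$
\dot p^x=p^x\,Q(\phi^x,Z^x),\qquad p^x(0)=p_0^x, \tag{4b}
$$
$$
Z_e(t)=W\big(\phi_e(t)\,p_e(t)\big),\qquad e\in\{\mathsf K,\mathsf I\}. \tag{4c}
$$

This is the system of [4, Theorem 3.2] with the control constraint written out. The formulas displayed there omit $\Pi$, but both the assumption and the existence proof there take the controls in $[0,\bar A]$. Example 2 shows that the existence theorem would be false without $\Pi$.

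We first record the standard verification argument.

**Theorem 3.2.** *Under Assumption 3.1, the feedback (3) of a bounded solution of (4) is a Nash equilibrium.*

*Proof.* Fix $x$. Let $\sigma$ be a Markov control, and let $q$ be its state distribution given $Z^x$. By (4a),
$$
\frac{d}{dt}(q\cdot u^x)=\sum_e q_e\big(\sigma_e\xi_e^x-h_e(t,\xi^x_e)\big)\ge-\sum_e q_e f(t,e,\sigma_e),
$$
with equality for $\sigma=\phi^x$. After integration, the cost of $\sigma$ is at least $p_0^x\cdot u^x(0)$, and $\phi^x$ attains this value. ∎

**Theorem 3.3 (Existence of Nash).** *Let Assumption 3.1 hold, and suppose that*
$$
T\bar\beta\bar A^2\le\log(1+\bar A) \tag{5}
$$
*or that $\mu_{\mathsf K}=\mu_{\mathsf I}$. Then (4) has a bounded Borel solution $(u,p,Z)$. The equations hold at every $(t,x)$, the functions $u^x,p^x$ are $C^1$, and each $p^x(t)$ is a probability vector. In particular, such a solution exists under (1).*

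For the last assertion, note that the bracket in (1) is at least $\frac12\bar A^2+\frac12(1+\bar A)^2\ge\bar A(1+\bar A)$. Hence (1) gives
$$T\bar\beta\bar A^2<\frac{\bar A}{1+\bar A}\le\log(1+\bar A).$$

*Outline of the proof.* We replace $\delta$ in (2) by its positive part. The responses in states $\mathsf K$ and $\mathsf I$ are then monotone in opposite directions, which gives the estimate (8). With it, Schauder's theorem solves the truncated system on any horizon. We then check that this solution has $u_{\mathsf I}\ge u_{\mathsf K}$, so the truncation has no effect. The Appendix carries out these steps.

## IV. Examples

**Example 1: Piecewise constant graphon.** In the first experiment of [4], the coefficients $\beta_e,\mu_e$ depend on the age group, and $\mu_{\mathsf K}=\mu_{\mathsf I}$ within each group. Our proof for equal forgetting rates applies unchanged to bounded Borel coefficients $\beta^x_e,\mu^x_e\ge0$ with $\mu^x_{\mathsf K}=\mu^x_{\mathsf I}$. That experiment therefore has an equilibrium for every $T$ and $\bar A$.

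**Example 2: The projection is needed.** Let $w\equiv1$, and let every agent start in state $\mathsf I$. Take
$$
\beta_{\mathsf S}=\beta_{\mathsf I}=0,\quad \beta_{\mathsf K}=\mu_{\mathsf K}=\mu_{\mathsf I}=1,\quad \lambda_{\mathsf I}\equiv1,\quad\lambda_{\mathsf K}\equiv0,\quad c^x=20,\quad T=\tfrac15 .
$$
With $\bar A=\bar\beta=\bar\lambda_{\mathsf I}=\bar\lambda_{\mathsf K}=1$, the left side of (1) equals $4/5$.

Suppose that the system has a bounded solution when $\Pi$ is deleted, so that $h_e$ is the minimum over all real $a$. Then $\phi_{\mathsf I}=1$, $p_{\mathsf K}=0$ and $Z_{\mathsf I}=p_{\mathsf I}=e^{-t}$. Put $\xi=e^{-t}(u_{\mathsf I}-u_{\mathsf K})$. The backward equations give $\dot u_{\mathsf I}=u_{\mathsf I}$ and $\dot u_{\mathsf K}=u_{\mathsf K}-\xi+\xi^2/2$, so
$$
\dot\xi=e^{-t}\big(\xi-\tfrac12\xi^2\big),\qquad \xi(T)=20e^{-T}.
$$
Thus $\xi>0$ on $[0,T]$. Solving the linear equation for $1/\xi$ gives
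$$
\frac12-\frac1{\xi(0)}=\Big(\frac12-\frac{e^{T}}{20}\Big)\exp\big(1-e^{-T}\big)>0.43\times1.18>\frac12,
$$
a contradiction.

## V. Conclusions and Future Work

**Conclusions.** Existence in the SKIR graphon game follows from the symmetry of the network and the ordering $u_{\mathsf I}\ge u_{\mathsf K}$. The ordering holds under (5), and on every horizon when the forgetting rates are equal.

**Future Work.** We do not decide whether equilibria exist on long horizons with unequal forgetting rates. We also do not address uniqueness for the full system (4).

## Appendix: Detailed Proof of Theorem 3.3

We use Schauder's theorem in the following form: a continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$, for scalar or vector functions. The operator $W$ acts componentwise and satisfies $|Wm(x)|\le\|m\|$ for every $x$. It is self-adjoint and Hilbert–Schmidt, hence compact.

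Let $B$ and $\mathcal Z$ be the sets of Borel maps into $[0,\bar A]^2$ from $I$ and from $[0,T]\times I$, respectively. Modulo null sets, each is closed and convex in its $L^2$ space. The set $W(B)\subset B$ is relatively compact. Constants $C,L$ depend only on the model data.

From now on we use
$$\delta=(u_{\mathsf I}-u_{\mathsf K})^+$$
in (2). Steps 1–3 solve this truncated system, and Step 4 removes the truncation.

**Step 1: One agent.** Fix $Z\in\mathcal Z$ and $x\in I$. Equation (4a) is an ODE in $\mathbb R^4$ that is measurable in $t$ and globally Lipschitz in $u$. It has a unique absolutely continuous solution, and $|u^x|\le C$. Equation (4b) is then linear with a bounded rate matrix, so it has a unique solution, which is a probability vector at each time. The pair $y=(u,p)$ is Borel in $(t,x)$, since both components are limits of Picard iterates.

On this bounded range, both right sides are bounded and Lipschitz in $(u,p,Z)$. Let $\tilde y$ correspond to $\tilde Z\in\mathcal Z$. Grönwall's inequality, applied backward to $u$ and then forward to $p$, gives
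$$
|y^x(t)-\tilde y^x(s)|\le C\Big(|t-s|+\int_0^T|Z^x(\tau)-\tilde Z^x(\tau)|\,d\tau\Big). \tag{6}
$$

**Step 2: One instant.** Fix $Z$ and $t$, and freeze $y(t)$. Equation (4c) becomes $z=WM(z)$, where $M:B\to B$ is defined pointwise in $x$ by
$$
\begin{aligned}
M_{\mathsf K}(z)&=p_{\mathsf K}\,\Pi(1-\beta_{\mathsf K}\delta z_{\mathsf I}),\\
M_{\mathsf I}(z)&=p_{\mathsf I}\,\Pi\big(\tfrac12(1+\lambda_{\mathsf I}(t)+\beta_{\mathsf I}\delta z_{\mathsf K})\big).
\end{aligned}\tag{7}
$$
Since $0\le\delta\le C$, the first expression is nonincreasing in $z_{\mathsf I}$, the second is nondecreasing in $z_{\mathsf K}$, and both are $L$-Lipschitz. Schauder's theorem gives a solution $z\in B$. After replacing $z$ by $WM(z)$, the equation holds at every $x$.

Let $\tilde z=W\tilde M(\tilde z)$ be any solution for a second pair $(\tilde Z,s)$. Put
$$
\zeta=z-\tilde z,\qquad n=M(z)-M(\tilde z),\qquad r=M(\tilde z)-\tilde M(\tilde z),
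$$
so that $\zeta=W(n+r)$. The monotonicity and Lipschitz properties of (7) give, pointwise,
$$
n_{\mathsf K}^2\le-L\,n_{\mathsf K}\zeta_{\mathsf I},\qquad n_{\mathsf I}^2\le L\,n_{\mathsf I}\zeta_{\mathsf K}.
$$
The symmetry of $W$ gives $\langle n_{\mathsf I}+r_{\mathsf I},\zeta_{\mathsf K}\rangle=\langle n_{\mathsf K}+r_{\mathsf K},\zeta_{\mathsf I}\rangle$. Therefore
$$
\|n\|^2\le L\big(\langle n_{\mathsf I},\zeta_{\mathsf K}\rangle-\langle n_{\mathsf K},\zeta_{\mathsf I}\rangle\big)
=L\big(\langle r_{\mathsf K},\zeta_{\mathsf I}\rangle-\langle r_{\mathsf I},\zeta_{\mathsf K}\rangle\big)\le L\|r\|\,\|\zeta\|.
$$
It follows that
$$\sup_x|\zeta|\le\|n\|+\|r\|\le\tfrac12\sup_x|\zeta|+\big(1+\tfrac L2\big)\|r\|,$$
so $\sup_x|\zeta|\le(L+2)\|r\|$. The expressions (7) are Lipschitz in $(y,\lambda_{\mathsf I})$, so (6) bounds $\|r\|$, and we obtain
$$
\boxed{\ \sup_x|z-\tilde z|\le C\Big(\|Z-\tilde Z\|_{L^2([0,T]\times I)}+|t-s|+|\lambda_{\mathsf I}(t)-\lambda_{\mathsf I}(s)|\Big).\ } \tag{8}
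$$

**Step 3: The fixed point.** We read (8) in three ways.

- With $(\tilde Z,s)=(Z,t)$, it shows that $z$ is unique. Call it $(\Gamma Z)(t)$.
- With $\tilde Z=Z$, it shows that $\Gamma Z$ is continuous in $t$, uniformly in $x$ and $Z$. In particular, $\Gamma Z$ is jointly Borel and lies in $\mathcal Z$.
- With $s=t$, it shows that $\Gamma:\mathcal Z\to\mathcal Z$ is continuous in $L^2$.

The paths $\Gamma Z$ are equicontinuous and take values in the relatively compact set $W(B)$. By the Arzelà–Ascoli theorem, $\Gamma(\mathcal Z)$ is relatively compact in $C([0,T];L^2(I))$, and hence in $L^2([0,T]\times I)$. Schauder's theorem gives $Z_0=\Gamma Z_0$ almost everywhere.

By (8), $Z=\Gamma Z_0$ satisfies $Z=\Gamma Z$ at every $(t,x)$. Together with its pair $(u,p)$ from Step 1, it solves the truncated system. Each $Z^x$ is continuous, so $u^x$ and $p^x$ are $C^1$.

**Step 4: Removing the truncation.** It remains to show that $u_{\mathsf I}\ge u_{\mathsf K}$. Fix $x$, and let $e$ range over $\{\mathsf K,\mathsf I\}$. Write
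$$u_{\mathsf I}-u_{\mathsf K}=v_{\mathsf K}+v_{\mathsf I},\qquad v_{\mathsf K}=u_{\mathsf R}-u_{\mathsf K},\quad v_{\mathsf I}=u_{\mathsf I}-u_{\mathsf R}.$$
By (4a),
$$
-\dot v_e=g_e-\rho_e-\mu_ev_e,\qquad v_e(T)\ge0, \tag{9}
$$
where
$$
\begin{aligned}
g_{\mathsf K}&=\lambda_{\mathsf K}\ge0, & \rho_{\mathsf K}&=h_{\mathsf K}(t,\xi_{\mathsf K})-h_{\mathsf K}(t,0)\in[0,\ \bar\beta Z_{\mathsf I}\delta],\\
g_{\mathsf I}&=h_{\mathsf I}(t,0)-h_{\mathsf R}(t,0)\ge0,\quad & \rho_{\mathsf I}&=h_{\mathsf I}(t,0)-h_{\mathsf I}(t,\xi_{\mathsf I})\in[0,\ \bar\beta\bar A Z_{\mathsf K}\delta].
\end{aligned}
$$
The upper bound on $\rho_{\mathsf K}$ follows by testing with $a=\Pi(1)\le1$. The other bounds on $\rho_e$ hold because $\xi_{\mathsf I}\le0\le\xi_{\mathsf K}$ and $h_e$ is nondecreasing and $\bar A$-Lipschitz.

*Suppose that $\mu_{\mathsf K}=\mu_{\mathsf I}$.* Wherever $v_{\mathsf K}+v_{\mathsf I}<0$, we have $\delta=0$, so this sum is nonincreasing by (9). A negative value would therefore persist until time $T$, where the sum equals $c^x\ge0$. This proves the claim in this case.

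*Suppose that (5) holds.* Put $P_e(t)=\int_Ip_e^x(t)\,dx$ and $k=\bar\beta\bar A^2$. Then $Z_e\le\bar AP_e$. Also $Z_{\mathsf K}\le P_{\mathsf K}$, because $\phi_{\mathsf K}\le1$ for all agents. In (4b), the flow into state $e$ is at most $\bar\beta\bar AZ_e\le kP_e$, so $\dot P_e\le(k-\mu_e)P_e$. Thus, for $s\ge t$,
$$
\rho_{\mathsf K}\le\bar\beta\bar AP_{\mathsf I}\delta,\qquad \rho_{\mathsf I}\le\bar\beta\bar AP_{\mathsf K}\delta,\qquad P_e(s)\le \mathrm e^{(k-\mu_e)(s-t)}P_e(t). \tag{10}
$$

Let $F_e$ solve (9) with $\rho_e$ deleted and $F_e(T)=v_e(T)$. Then $\mathrm e^{-\mu_et}F_e(t)$ is nonnegative and nonincreasing. With $F=F_{\mathsf K}+F_{\mathsf I}$, variation of constants gives
$$
(u_{\mathsf I}-u_{\mathsf K})(t)=F(t)-\int_t^T\sum_e \mathrm e^{-\mu_e(s-t)}\rho_e(s)\,ds. \tag{11}
$$
In particular, $\delta(s)\le F(s)\le \mathrm e^{(\mu_{\mathsf K}+\mu_{\mathsf I})(s-t)}F(t)$ for $s\ge t$. By (10) and $P_{\mathsf K}(t)+P_{\mathsf I}(t)\le1$, the integrand in (11) is at most
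$$
\bar\beta\bar A\,\mathrm e^{(k-\mu_{\mathsf K}-\mu_{\mathsf I})(s-t)}\,\delta(s)\le\bar\beta\bar A\,\mathrm e^{k(s-t)}F(t).
$$
Integrating and using (5), we conclude that
$$
(u_{\mathsf I}-u_{\mathsf K})(t)\ge F(t)\Big(1-\frac{\mathrm e^{kT}-1}{\bar A}\Big)\ge0 .
$$

In both cases $\delta=u_{\mathsf I}-u_{\mathsf K}$, so $(u,p,Z)$ solves (4). ∎
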